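# The Same Information, of the Wrong Kind

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuvalekar, Ramos, and Schneider show that when a court screens agents whose projects fail, a small improvement in verifiable information can lower welfare. We construct examples in which the effect is global. Fix a prior, a court that would acquit on its prior about the agent, and a finite bound on likelihood ratios. We find a private background signal with the following property. Among conditionally independent signals within the bound, designer-optimal welfare falls with *every* Blackwell improvement of the verifiable signal and rises with *every* Blackwell improvement of the unverifiable one. The bound cannot be dropped, and the pattern is impossible under committed fines. We also compute the worst-case loss from better information over all parameters. With project payoffs $\pm1$, it is $1/2$ under a court and $1-\sqrt3/2$ under commitment.

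## 1 Introduction

Surgeons consult risk scores, procurement officers consult price databases, and executives commission valuations. Each of these reports may end up in a file that a court reads after a failure, or it may stay with the decision maker. Its content is the same in either case. Could society gain from the report if it stays private, yet lose from it if it enters the file? Could that be true of every report at once?

Kuvalekar, Ramos, and Schneider (2023), henceforth KRS, provide a model in which to ask these questions. An agent, who may be biased toward acting, decides on a risky project. After a failure, a court sees the verifiable part of his information and punishes him if it believes that he is biased. A designer caps the punishment. With binary signals, KRS show that welfare drops when the precision of the verifiable signal crosses a threshold, while it never falls in the precision of the unverifiable signal.

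Their harm result is local. It also contrasts two different improvements, so it does not isolate the role of verifiability. We ask how far it can be strengthened in both respects.

Our main result gives the agent some fixed private *expertise* and then varies two further signals, one verifiable and one not. For any finite bound on their likelihood ratios, we construct expertise under which welfare strictly reverses the Blackwell order on the verifiable signal and strictly respects it on the unverifiable one (Proposition 1). Every informative signal within the bound is then beneficial if the agent alone sees it and harmful if the court sees it too. A variant produces any prescribed welfare ranking of finitely many precision levels (Proposition 2).

The mechanism is the court's indifference. In our example, punishment is credible only if enough failures come from biased agents, and the court imposes this requirement separately after each verifiable realization. The fine therefore adjusts to offset verifiable news. Unverifiable news is not offset. It leaves the number of failures essentially fixed, but lets the biased agent choose his gambles better. With the direct value of verifiable information removed, a small chilling effect determines its sign.

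We then establish the limits of this phenomenon. Under committed fines the pattern is impossible, although the opposite pattern can occur when at least half of the agents are unbiased (Proposition 3). The bound on likelihood ratios is necessary, and a reversal over a wide range must be shallow (Proposition 4). A single loss, however, can be large: with few unbiased agents and a court very reluctant to convict, an arbitrarily weak verifiable signal can destroy almost the entire value of perfect information (Proposition 5).

### 1.1 Related Literature

**Verifiable and Unverifiable Information.** KRS is the closest work, and the game is theirs. Their Appendix C allows general signals. It gives one harmful pair of verifiable signals, and it shows that a Blackwell improvement of unverifiable information can also hurt. We construct one environment that signs all Blackwell comparisons within a given bound.

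**Public and Private Information.** Opposite welfare effects of public and private precision are familiar from quadratic games with Gaussian signals (Morris and Shin, 2002; Angeletos and Pavan, 2007; Ui and Yoshizawa, 2015). Here there is no coordination motive, and the signals being compared have no parametric form.

**Enforcement without Commitment.** That an enforcer's indifference fixes the rate of misconduct is a standard idea in inspection games (Graetz, Reinganum, and Wilde, 1986; Tsebelis, 1989). We borrow it to neutralize verifiable information.

**Limits on Observation.** Crémer (1995) and Prat (2005) show that a principal may gain from observing less. Schrag and Scotchmer (1994) and Lester, Persico, and Visschers (2012) give reasons to exclude evidence from trials. The possibility of beneficial exclusion is thus known. What we add is that, in the KRS model, it can hold for all bounded evidence in a given range simultaneously.

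## 2 Model

**Project and Information.** The project's quality is $\theta\in\{-1,1\}$, with $\Pr(\theta=1)=\beta\in(0,1)$ and prior odds $\rho_0=\beta/(1-\beta)$. Throughout, $\mathbb E$ denotes expectation *conditional on $\theta=-1$*, and signal distributions are specified under the same condition.

We identify a signal with its likelihood ratio. A signal is thus a bounded random variable $V\ge0$ with $\mathbb EV=1$. Its law given $\theta=1$ has density $V$ with respect to its law given $\theta=-1$. The uninformative signal $V\equiv1$ is written $\varnothing$.

The agent observes three conditionally independent signals: his unverifiable expertise $Y$, a verifiable signal $X$, and an unverifiable signal $Z$. The public odds are $\rho=\rho_0X$, and the agent's odds are $r=\rho YZ$.

For $\Lambda>1$, let $\mathcal S_\Lambda$ be the set of signals with values in $[1/\Lambda,\Lambda]$. It contains the symmetric binary signal $X_p$ of precision $p$ whenever $1/2\le p\le\Lambda/(1+\Lambda)$. The baseline model of KRS has $Y=\varnothing$ and symmetric binary $X$ and $Z$.

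With two states, $V'$ is Blackwell more informative than $V$ exactly when $\mathbb Ef(V')\ge\mathbb Ef(V)$ for all continuous convex $f$ (Blackwell, 1953). We write $V'\succeq V$, and $V'\succ V$ if the laws also differ. In the latter case the inequality is strict for strictly convex $f$. Monotonicity in a signal always refers to this order.

**Agent.** The agent is unbiased (type $u$) with probability $\gamma\in(0,1)$ and biased (type $b$) otherwise. He knows his type and chooses $a\in\{0,1\}$. His payoff is $a\theta$ if unbiased and $a$ if biased, less any fine.

**Court.** If $a=1$ and $\theta=-1$, the court observes $X$ and chooses a fine $F\in[0,\overline F]$. It gains $F$ if the agent is biased and loses $LF$ otherwise, where $L>0$. Like KRS, we assume that it would acquit on its prior:
$$\eta:=\frac{1-\gamma}{\gamma L}<1.$$

**Designer and Welfare.** The designer moves first and chooses the cap $\overline F\ge0$. Welfare is the ex ante expectation of $a\theta$, which equals $(1-\beta)\mathbb E[(r-1)a]$. Holding $Y$ fixed, $W(X,Z)$ denotes its supremum over caps and perfect Bayesian continuation equilibria.

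## 3 Analysis

### 3.1 Agent's Best Response

Fix the public odds $\rho$. Let $F$ be the expected fine and put $c=F-1$. The agent's gain from acting is proportional to $r+1-F$ if he is biased and to $r-1-F$ if he is not. The biased type therefore uses the cutoff $r=c$, and the unbiased type uses $r=c+2$.

An *outcome* at $\rho$ consists of a fine and best responses $a^u,a^b$, which may mix at the cutoffs. Its value to the designer is
$$U=\mathbb E\big[(r-1)\big(\gamma a^u+(1-\gamma)a^b\big)\big],$$
where the expectation is over $Y$ and $Z$.

### 3.2 Court's Best Response

The court's gain from punishing has the sign of
$$C=\eta\,\mathbb Ea^b-\mathbb Ea^u.$$
Equilibrium requires $F=\overline F$ if $C>0$ and $F=0$ if $C<0$. If $C=0$, any fine can be supported. This includes the case in which nobody acts and beliefs are unrestricted.

Call an outcome *credible* if $F=0$ or $C\ge0$. Every equilibrium outcome is credible, whatever the cap.

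### 3.3 The Agent's Expertise

Fix $\Lambda>1$ and put
$$I=[\rho_0/\Lambda,\rho_0\Lambda],\qquad K=\max\{2,\Lambda^2\rho_0,\Lambda^2/\rho_0\}.$$
For $X,Z\in\mathcal S_\Lambda$ we have $\rho\in I$ and $\rho Z\in[1/K,K]$. Choose $\delta>0$ with $8\delta K^3\le1$. If $L>1$, also require $(1+L)\delta K<L-1$. Then
$$j(c):=(1+c)-L(1-c)$$
has no zero on $[\delta/K,\delta K]$.

The law of $Y$ is the sum of four measures.

1. *Good news:* mass $A$ at a point $G$.
2. *Bad news:* the measure on $[y_-,y_+]:=[\delta/(4K^2),4\delta K^2]$ that gives mass $B/y^2$ to each interval $[y,y_+]$.
3. *Ambiguous news:* density $\varepsilon q$, where $q$ is smooth and positive on $[2/K,3K]$ and zero elsewhere.
4. The remaining mass, placed at $0$.

We take $A,B,\varepsilon>0$ small enough that the first three parts have total mass at most $1/2$, the second and third contribute at most $1/2$ to the mean, and $1/(2A)\ge(L+4)K$. We then choose $G$ so that $\mathbb EY=1$, which gives $G\ge1/(2A)$. Consequently,
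$$r\le\tfrac12\ \text{on bad news},\qquad r\in[2/K^2,3K^2]\ \text{on ambiguous news},\qquad r\ge L+4\ \text{on good news}.\tag{1}$$

**Lemma 1.** *Fix $q$ and a sufficiently small $A$, and let $B=(1-\eta)A\delta^2/\eta$. For all sufficiently small $\varepsilon>0$, there are functions $v_Z:I\to\mathbb R$ such that*
$$W(X,Z)=(1-\beta)\,\mathbb Ev_Z(\rho_0X)\quad\text{for all }X,Z\in\mathcal S_\Lambda,$$
*with the following properties.*

*(i) If $Z'\succ Z$, then $v_{Z'}>v_Z$ on $I$.*

*(ii) Let $\sigma=(\mathbb EZ^2)^{1/2}$, $\tau=\delta\sigma+2/\rho$, and $q_Z(s)=\mathbb E[q(s/Z)/Z]$. Uniformly in $\rho$ and $Z$,*
$$v_Z''(\rho)=\frac{4\gamma\varepsilon}{\rho^4}\Big[L\rho\,q_Z(\tau)-j(\delta\sigma\rho)\,q_Z'(\tau)\Big]+O(\varepsilon^2).\tag{2}$$

To see the logic, remove the ambiguous news. Both types act on good news. To make punishment credible, the biased type must also fail on a mass $(1-\eta)A/\eta$ of bad news. This quota does not depend on $\rho$. He fills it by acting when $YZ\ge\delta\sigma$, and the fine $1+\delta\sigma\rho$ makes that rule optimal for him. His behavior ignores $X$, so $X$ has no value. A better $Z$ raises the number of successes that accompany the fixed number of failures.

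Ambiguous news puts some unbiased agents at the margin. When one of them acts, the designer gains $1+c$ directly. His failures also make the court more lenient, which admits further biased projects at a cost of $L(1-c)$. The net effect is $j(c)$. Because it is nonzero, the slope of $q$ controls the curvature in (2).

### 3.4 Signal Precision

**Proposition 1.** *For all $\beta,\gamma,L$ with $\eta<1$ and every $\Lambda>1$, there is expertise $Y$ such that, on $\mathcal S_\Lambda\times\mathcal S_\Lambda$, welfare $W(X,Z)$ is strictly decreasing in $X$ and strictly increasing in $Z$. In particular, every informative $V\in\mathcal S_\Lambda$ satisfies*
$$W(V,\varnothing)<W(\varnothing,\varnothing)<W(\varnothing,V).\tag{3}$$

For example, take $\Lambda=99$ and symmetric binary signals. Welfare falls strictly as verifiable precision moves from $0.5$ to $0.99$. It rises strictly as unverifiable precision moves over the same range.

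Other choices of $q$ give other rankings.

**Proposition 2.** *Under the same assumptions, let $p_1,\dots,p_n\in[1/2,\Lambda/(1+\Lambda)]$ be distinct and listed in any order. There is expertise $Y$ such that*
$$W(X_{p_1},\varnothing)<\dots<W(X_{p_n},\varnothing),$$
*while $W$ remains strictly increasing in $Z$ on $\mathcal S_\Lambda\times\mathcal S_\Lambda$.*

In these examples the court is indifferent after every realization, and the outcome is the best credible one. Both propositions therefore also hold if the cap may depend on $X$, or if there is no cap, as in the ex post screening model of KRS.

## 4 Extensions

### 4.1 Commitment

Suppose that the designer commits to a schedule of fines $F(X)$, with ties broken in her favor. Denote her optimal welfare by $W^{\mathrm{com}}$. KRS show that their binary comparative statics survive this change. The comparison in (3) does not.

**Proposition 3.** *(i) For all expertise $Y$ and every signal $V$, we have $W^{\mathrm{com}}(V,\varnothing)\ge W^{\mathrm{com}}(\varnothing,V)$.*

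*(ii) For every $\beta$, every $\gamma\ge1/2$, and every $\Lambda>1$, there is expertise $Y$ such that, on $\mathcal S_\Lambda\times\mathcal S_\Lambda$, $W^{\mathrm{com}}$ is strictly increasing in $X$ and strictly decreasing in $Z$.*

Part (i) is the familiar observation that a committed designer can ignore what she sees. It means that a signal that hurts when it is verifiable hurts at least as much when it is not. By part (ii), unverifiable information can even be the uniformly harmful kind.

### 4.2 The Range of the Reversal

We return to the court and ask whether one choice of expertise can work for all $\Lambda$.

**Proposition 4.** *Fix any $Y$ and $Z$. If $W(\cdot,Z)$ is nonincreasing on $\mathcal S_\Lambda$, then*
$$W(\varnothing,Z)-W(X,Z)\le\frac{3+L}{1+\Lambda}\quad\text{for all }X\in\mathcal S_\Lambda.$$
*Hence $W(\cdot,Z)$ cannot be strictly decreasing on $\mathcal S_\Lambda$ for every $\Lambda$.*

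The order of quantifiers in Proposition 1 is therefore the best possible. The losses in our construction are of order $\varepsilon$, and we do not claim that they approach this upper bound.

### 4.3 The Size of the Loss

If we do not insist on a monotone decline, the worst case can be determined exactly.

**Proposition 5.** *(i) Under a court, $\max\{0,2\beta-1\}\le W\le\beta$. For every $\beta$, $\Lambda>1$, and $\xi>0$, there are $\gamma,L$ with $\eta<1$, three-valued expertise $Y$, and a binary $V\in\mathcal S_\Lambda$ such that*
$$W(\varnothing,V)>W(\varnothing,\varnothing)>\beta-\xi\quad\text{and}\quad W(V,\varnothing)<\max\{0,2\beta-1\}+\xi.$$

*(ii) Under commitment, for all $\beta,\gamma,Y$ and all $X'\succeq X$, $Z'\succeq Z$,*
$$W^{\mathrm{com}}(X,Z)-W^{\mathrm{com}}(X',Z')\le1-\frac{\sqrt3}{2}.$$
*No smaller constant holds for all parameters, even when the only change is to add an arbitrarily weak verifiable signal.*

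The supremum of the loss under a court is thus $\min\{\beta,1-\beta\}$, the whole value of perfect information. At $\beta=1/2$ it equals $1/2$, against at most about $0.134$ under commitment. The example in (i) lets $\gamma\to0$ and $L\to\infty$.

## 5 Applications

Consider a hospital that adopts a diagnostic score and must decide whether a review board will see it after a failed operation. If sanctions follow an optimally chosen, binding schedule, Proposition 3 says that access for the board cannot hurt. If the board instead judges the physician's motives after the fact, adoption and access are separate decisions. In the environment of Proposition 1, the hospital should adopt any informative score in $\mathcal S_\Lambda$ and keep it from the board. If it cannot withhold the score, it is better off without it.

## 6 Conclusion

The contrast that KRS find near a threshold can hold across all conditionally independent signals in any given bounded range, and it can hold when the same signal is compared in its two roles. This stronger contrast requires a lack of commitment, and the range cannot be made unbounded. Our expertise is constructed for the purpose, so the results describe what the model permits rather than what is typical. The largest decline compatible with both monotonicity properties in Proposition 1 remains open.

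## Appendix A. Main Results: Proofs

### A.1 Notation

Let $J=[\delta/(3K),3\delta K]$. For $c\in J$, write $t=c/\rho$ and $\tau=t+2/\rho$.

By (1), at such a cutoff both types act on good news, the biased type acts on all ambiguous news, and the unbiased type never acts on bad news. Nobody acts at $Y=0$. Given $Z=z$, the two cutoffs for $Y$ are $t/z\in(y_-,y_+)$ and $\tau/z\in(2/K,3K)$.

Bad news above $y$ has mass $B/y^2$ and first moment $B(2/y-1/y_+)$. Conditional on $Z=z$, we therefore have
$$U(\rho,t,z)=\alpha(\rho z)-(1-\gamma)Bz^2\,\frac{1-2\rho t}{t^2}+\gamma\varepsilon\int_{\tau/z}^{3K}(\rho zy-1)q(y)\,dy,\tag{4}$$
$$C(\rho,t,z)=\frac{\eta Bz^2}{t^2}-(1-\eta)A+\varepsilon\Big[\eta\int q-\int_{\tau/z}^{3K}q\Big].\tag{5}$$
Here
$$\alpha(m)=A(mG-1)-(1-\gamma)Bm/y_++(1-\gamma)\varepsilon\int(my-1)q(y)\,dy$$
is affine in $m$. Bars will denote averages over $Z$.

For fixed $t$, define
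$$\psi(\rho)=\int_{t+2/\rho}^\infty\big[\rho s-1-L(1-\rho t)\big]q_Z(s)\,ds.$$
The function $q_Z$ is smooth near $\tau$, because $\tau/Z$ stays in the interior of $[2/K,3K]$. The bracket equals $j(c)$ at the lower limit, so
$$\psi'=\int_\tau^\infty(s+Lt)q_Z(s)\,ds+\frac{2j(c)q_Z(\tau)}{\rho^2}.$$
Differentiating again and using $\rho(\tau+Lt)+(1+L)c-2j(c)=2L$ gives
$$\psi''=\frac4{\rho^4}\big[L\rho\,q_Z(\tau)-j(c)q_Z'(\tau)\big].\tag{6}$$

### A.2 Proof of Lemma 1

All estimates are uniform in $\rho\in I$ and $Z\in\mathcal S_\Lambda$. Their constants may depend on the model parameters and on $\Lambda,\delta,A,q$, but not on $\varepsilon$.

**Step 1: A candidate outcome.** For $\rho t\in J$, equations (4) and (5) give
$$\bar C=(1-\eta)A\Big(\frac{\delta^2\sigma^2}{t^2}-1\Big)+O(\varepsilon),$$
$$\bar C_t=-\frac{2\eta B\sigma^2}{t^3}+O(\varepsilon),\qquad \bar U_t=\frac{2(1-\gamma)B\sigma^2(1-\rho t)}{t^3}+O(\varepsilon).$$
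For small $\varepsilon$, $\bar C_t$ is negative and $\bar U_t$ is positive, and both are bounded away from zero. Since $\delta\sigma\rho\in[\delta/K,\delta K]$ lies in the interior of $J$, $\bar C$ has a unique zero $t^*=\delta\sigma+O(\varepsilon)$ in this range. Define $v_Z(\rho)=\bar U(\rho,t^*)$. We also record that
$$\lambda:=-\bar U_t/\bar C_t=\gamma L(1-\rho t)+O(\varepsilon).\tag{7}$$

**Step 2: The candidate is the best credible outcome.** In any outcome, ambiguous news contributes $O(\varepsilon)$ to both $U$ and $C$. There are four cases.

- *$c\in J$.* Credibility requires $t\le t^*$, and $\bar U$ increases in $t$.
- *$-1\le c<\delta/(3K)$.* Compared with $c=\delta/(3K)$, behavior on good news is unchanged. There is weakly more action on bad news and at $Y=0$. The value is therefore at most that at $c=\delta/(3K)$ plus $O(\varepsilon)$. By Step 1, this falls short of $v_Z(\rho)$ by a fixed positive amount when $\varepsilon$ is small.
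- *$3\delta K<c\le1$.* Both types act on good news, and the biased type acts on bad news of mass at most $B/(9\delta^2)$. Hence $C\le-\frac89(1-\eta)A+O(\varepsilon)<0$, and the outcome is not credible.
- *$c>1$.* Nobody acts on bad news or at $Y=0$, so credibility requires $\mathbb Ea^u\le\eta A+O(\varepsilon)$. The unbiased type thus forgoes good news of mass at least $(1-\eta)A-O(\varepsilon)$. By (1),
$$U\le A(\rho G-1)-\gamma(L+3)(1-\eta)A+O(\varepsilon).$$
The candidate obtains $A(\rho G-1)$ from good news. On bad news it loses at most $(1-\gamma)B/\delta^2+O(\varepsilon)=\gamma L(1-\eta)A+O(\varepsilon)$. It is therefore strictly better.

The candidate has $C=0$ and a fine below $2$ at every $\rho$. It is an equilibrium under the single cap $\overline F=2$. Since all equilibrium outcomes are credible, the formula for $W$ follows.

**Step 3: Part (i).** Fix $\rho$. Let $\mu_0$ and $\mu_1$ be the laws of $Z$ and $Z'$. For $s\in[0,1]$, the mixture $\mu_s=(1-s)\mu_0+s\mu_1$ is the law of a signal in $\mathcal S_\Lambda$. Let $t_s$ be its candidate cutoff. Differentiating the identity $\int C(\rho,t_s,z)\,d\mu_s=0$ and substituting for $dt_s/ds$ yields
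$$\frac d{ds}\int U(\rho,t_s,z)\,d\mu_s=\int\big[U(\rho,t_s,z)+\lambda_sC(\rho,t_s,z)\big]\,d(\mu_1-\mu_0),$$
with $\lambda_s$ given by (7). By (4), (5), and $\gamma L\eta=1-\gamma$, the second derivative of the integrand in $z$ is
$$\frac{2B}{t_s^2}\big[\eta\lambda_s-(1-\gamma)(1-2\rho t_s)\big]+O(\varepsilon)=\frac{2(1-\gamma)B\rho}{t_s}+O(\varepsilon)>0.$$
The integrand is strictly convex and $Z'\succ Z$, so the derivative is positive for every $s$.

**Step 4: Part (ii).** The derivatives of $\bar U-\alpha$ and $\bar C$ in $(\rho,t,\varepsilon)$, up to any fixed order, are bounded uniformly in $Z$. Also, $\bar C_t$ is bounded away from zero. By the implicit function theorem, $v_Z-\alpha$ is smooth in $(\rho,\varepsilon)$ near $\varepsilon=0$, with derivative bounds uniform in $Z$.

At $\varepsilon=0$ we have $t^*=\delta\sigma$, and (4) shows that $v_Z-\alpha$ is affine in $\rho$. By (7), its derivative in $\varepsilon$ at $\varepsilon=0$ is
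$$\partial_\varepsilon(\bar U-\alpha)+\lambda\,\partial_\varepsilon\bar C=\gamma\psi(\rho)+\gamma L\eta(1-\delta\sigma\rho)\int q,$$
where $\psi$ is taken at $t=\delta\sigma$. The last term is affine in $\rho$. Hence $v_Z''=\varepsilon\gamma\psi''+O(\varepsilon^2)$, and (6) gives (2). ∎

### A.3 Proof of Proposition 1

Since $j$ has no zero on $[\delta/K,\delta K]$, there is a real $k$ with $kj(c)\ge3L+1$ throughout that interval. Take $q(y)=y^k$ on $[2/K,3K]$. Near $\tau$ we then have $q_Z(s)=\mathbb E[Z^{-k-1}]s^k$. With $c=\delta\sigma\rho$, the bracket in (2) equals
$$\frac{q_Z(\tau)}{\tau}\big[L(2+c)-kj(c)\big]\le-\frac{q_Z(\tau)}\tau.$$
The right side is negative and bounded away from zero, uniformly in $\rho$ and $Z$. For small $\varepsilon$, every $v_Z$ is therefore strictly concave, so $W$ is strictly decreasing in $X$. Lemma 1(i) shows that it is strictly increasing in $Z$. ∎

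### A.4 Proof of Proposition 2

The variables $\rho_0X_{p_i}$ have disjoint finite supports in $I$. Choose a polynomial $f$ that equals $i$ on the $i$th support.

For $Z=\varnothing$ we have $\sigma=1$, $q_Z=q$, and $\rho=2/(\tau-\delta)$. On the interval $\{\delta+2/\rho:\rho\in I\}$, consider the linear differential equation
$$L\rho\,q(\tau)-j(\delta\rho)\,q'(\tau)=\rho^4f''(\rho)/4.$$
Its leading coefficient does not vanish. It therefore has a smooth solution, and its homogeneous version has a strictly positive solution. Adding a large multiple of the latter makes $q$ positive. Extend $q$ smoothly and positively to $[2/K,3K]$.

By (2), $v_\varnothing$ is an affine function plus $\varepsilon\gamma f+O(\varepsilon^2)$. All signals have mean one, so
$$W(X_{p_{i+1}},\varnothing)-W(X_{p_i},\varnothing)=(1-\beta)\gamma\varepsilon+O(\varepsilon^2),$$
which is positive for small $\varepsilon$. Lemma 1(i) gives monotonicity in $Z$. ∎

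## Appendix B. Extensions: Proofs

### B.1 Proof of Proposition 3

For (i), a schedule that is constant in $V$ reproduces any outcome available when $V$ is unverifiable.

For (ii), use the expertise of Section 3.3, with any value of $L$ in its definition. Take
$$q(y)=y^{h-1},\qquad B=\frac{\gamma\varepsilon\delta^3}{2(1-\gamma)},$$
and $\varepsilon$ small. Choose $h\in(0,1)$ so close to $1$ that
$$h(1+c)>1\ \text{ on }J,\qquad(1-c)c^{h-1}\le(1+c)(2+c)^{h-1}\ \text{ on }[2/K^2,1].\tag{8}$$

**Step 1: Every optimal cutoff is interior to $J$.** Condition on $m=\rho Z\in[1/K,K]$. Raising $c\in[0,1]$ reduces the value of the unbiased type's actions at the rate
$$\gamma\varepsilon(1+c)(2+c)^{h-1}m^{-h}.$$
For $c\le1/2$, this rate lies between $\gamma\varepsilon/(2K)$ and $3\gamma\varepsilon K/2$.

Raising $c$ deters the biased type on ambiguous news only if $c\ge2/K^2$. On $[2/K^2,1]$, the gain from this accrues at a rate of at most $(1-\gamma)\varepsilon(1-c)c^{h-1}m^{-h}$. Beyond $c=1$, only efficient projects are lost. By (8) and $\gamma\ge1/2$, the value from ambiguous and good news together is nonincreasing in $c\ge0$.

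We now make three comparisons.

- Moving from $\delta K$ to any $c\ge3\delta K$ loses at least $\gamma\varepsilon\delta$ on ambiguous and good news. It gains at most $(1-\gamma)B/\delta^2=\gamma\varepsilon\delta/2$ on bad news.
- Moving from $\delta/K$ to any $c\in[0,\delta/(3K)]$ gains at most $3\gamma\varepsilon\delta/2$. The biased type acts on additional bad news of mass at least $8B/\delta^2$, which by (1) loses at least $4(1-\gamma)B/\delta^2=2\gamma\varepsilon\delta$.
- Moving from $\delta/K$ to any $c<0$ gains $O(\varepsilon)$ and loses at least $(1-\gamma)/2$ at $Y=0$.

Each comparison is strict and holds for every $m$, which proves the claim. The optimal value $v_Z^{\mathrm{com}}(\rho)$ is thus the maximum of $\bar U$ over $c\in J$, and it is continuous in $\rho$.

**Step 2: Unverifiable information.** For fixed $c\in J$, expression (4) is an affine function of $m$ minus
$$(1-\gamma)B\,\frac{1-2c}{c^2}\,m^2+\gamma\varepsilon(2+c)^h\,\frac{h(1+c)-1}{h(h+1)}\,m^{-h}.$$
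Both coefficients are positive, so (4) is strictly concave in $m$. Replacing $Z$ by $Z'\succ Z$ strictly lowers the value of every $c$ in the compact set $J$. It therefore strictly lowers the maximum.

**Step 3: Verifiable information.** Fix $\rho$ in the interior of $I$ and an optimal $t$. By Step 1, formula (4) applies to this $t$ at all nearby public odds. Holding $t$ fixed and using (6) with $L=0$, we obtain
$$\bar U_{\rho\rho}=-4\gamma\varepsilon(1+c)q_Z'(\tau)/\rho^4>0,$$
because $q_Z(s)$ is proportional to $s^{h-1}$ near $\tau$.

At each interior point, then, $v_Z^{\mathrm{com}}$ is touched locally from below by a strictly convex function. Its difference from an affine function can have no interior local maximum. Comparing it with its chords shows that it is strictly convex. Hence $W^{\mathrm{com}}$ is strictly increasing in $X$. ∎

### B.2 Proof of Proposition 4

Let $p=\Lambda/(1+\Lambda)$, $X=X_p$, and $\overline F=2$.

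An equilibrium outcome exists at each realization. This is immediate if some best response gives $C\le0$ at $F=0$ or $C\ge0$ at $F=2$. Otherwise, note that the attainable values of $C$ form a bounded, interval-valued correspondence in $F$ with closed graph. It is positive at $0$ and negative at $2$, so it contains zero at some intermediate fine.

Both types act when $r>3$. Thus $(r-1)a\ge r-3$ always, and $U\ge\rho-3$. We use this bound after the favorable realization.

After the unfavorable realization we use $U\ge-\gamma L\rho$. If $F=2$, nobody acts when $r<1$, so $U\ge0$. If $F<2$, then $C\le0$. Since the unbiased type acts only when $r\ge1$,
$$U\ge-(1-\gamma)\mathbb Ea^b\ge-\gamma L\,\mathbb Ea^u\ge-\gamma L\rho.$$

Weighting the two realizations gives
$$W(X_p,Z)\ge\beta p-3(1-\beta)(1-p)-\gamma L\beta(1-p)\ge\beta-\frac{3+L}{1+\Lambda}.$$
The signal $X_p$ is supported on the endpoints of $[1/\Lambda,\Lambda]$, so it dominates every element of $\mathcal S_\Lambda$. Together with $W(\varnothing,Z)\le\beta$, this proves the inequality. Letting $\Lambda\to\infty$ with $X$ fixed proves the last assertion. ∎

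### B.3 Proof of Proposition 5

**Part (i).** Welfare cannot exceed $\beta$. A zero cap yields at least $2\beta-1$. Because signals are bounded, a large cap supports universal inaction, with the court attributing any failure to the biased type. This yields $0$.

For the example, let $R$ be large and set
$$\gamma=\zeta=1/R,\qquad\eta=R^{-2},\qquad\phi=\eta(1+\zeta),\qquad A=\frac{\rho_0}{R+2\phi}.$$
This determines $L$, and $A>\eta$ for large $R$. Let $\rho_0Y$ equal $0$, $R$, and $R+2$ with probabilities $1-A$, $(1-\phi)A$, and $\phi A$. Let $V$ equal $1+\zeta^2$ with probability $1/(1+\zeta)$, and $1-\zeta$ otherwise. Both signals have mean one, and $V\in\mathcal S_\Lambda$ for large $R$.

Suppose first that $Z=\varnothing$ and $\rho=s\rho_0$ with $s\ge1$. There are three ranges of fines.

- If $F=0$, then $U\le s\rho_0-1+\gamma$.
- If $0<F\le1$, then $\mathbb Ea^u=A>\eta$, so the outcome is not credible.
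- If $F>1$, nobody acts at $Y=0$, and credibility requires $\mathbb Ea^u\le\eta A$.

*Without $V$.* Here $s=1$, and a credible outcome with $F>1$ has value at most
$$U_0=(1-\gamma)(\rho_0-A)+\gamma\eta A(R+1).$$
This is attained with $C=0$ at $c=R$: the biased type acts whenever $Y>0$, and the unbiased type acts at $r=R+2$ with probability $1/(1+\zeta)$. As $R\to\infty$ we have $U_0\to\rho_0$, so $U_0$ eventually exceeds the value of $F=0$. Thus $W(\varnothing,\varnothing)=(1-\beta)U_0\to\beta$.

*With $V$ unverifiable.* Take $c=R-1$. The biased type acts whenever $Y>0$. The unbiased type acts only at $r=(R+2)(1+\zeta^2)$, since the other values of $r$ are below $R+1$. That event has probability $\eta A$, so $C=0$. The value is $U_0+\gamma\eta A(R+2)\zeta^2>U_0$.

*With $V$ verifiable.* Consider $s=1+\zeta^2$ and $F>1$. If the biased type ever acts at $r=sR$, then $c+2\le sR+2<s(R+2)$. This forces $\mathbb Ea^u\ge\phi A>\eta A$, which is not credible. Action is therefore confined to the highest value of $Y$, and $U\le\phi As(R+2)\to0$.

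The other realization of $V$ has vanishing probability and value at most $\rho_0$. Including the option $F=0$, we obtain $\limsup_{R\to\infty}W(V,\varnothing)\le\max\{0,2\beta-1\}$.

**Part (ii).** Let $D=1-\sqrt3/2=(1+\sqrt3)^{-2}$. First-best welfare, $(1-\beta)\mathbb E(r-1)^+$, is nondecreasing in both signals. It therefore suffices to show that some fine always comes within $D$ of it.

We randomize the fine, as Bergemann and Schlag (2008) randomize prices to bound regret. Let its distribution function on $[0,2)$ be
$$H(F)=\min\Big\{1,\frac{Dg}{(1-\gamma)(2-g)}\Big\},\qquad g=\max\{F,1\}.$$
Its only atom is at $0$, and it reaches $1$ before $F=2$. We claim that the expected regret at odds $r$ is at most $D(1+r)$.

If $r<1$, only the biased type errs. The regret is $(1-\gamma)(1-r)H(1+r)\le D(1+r)$.

If $r\ge1$, only the unbiased type errs. With $f=r-1$, the regret is $\gamma f(1-H(f))$, which vanishes for $f\ge2$. For $f\in[1,2)$, put $w=(2-f)/f\in(0,1]$. By the Cauchy–Schwarz inequality,
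$$\frac1{(1-\gamma)w}+\frac{2+w}\gamma\ge\big(w^{-1/2}+\sqrt{2+w}\big)^2\ge\frac1D,$$
where the last step holds because the middle expression decreases on $(0,1]$. Hence $\gamma(1-H(f))\le D(2+w)$, and the regret is at most $D(f+2)$. For $f<1$ we have $H(f)=H(1)$, so the regret is at most $3Df\le D(f+2)$.

This proves the claim. Since $(1-\beta)\mathbb E(1+r)=1$, the ex ante regret averaged over fines is at most $D$. Some deterministic fine does at least as well.

For tightness, we use the discontinuity identified by KRS. Let $\gamma=\sqrt3/(1+\sqrt3)$ and $\rho_0=2(1-\gamma)$. Let $\rho_0Y$ equal $2$ with probability $1-\gamma$ and $0$ otherwise. Without further signals, $F=1$ attains the first best, $U=1-\gamma$.

Now add a verifiable signal equal to $1-\zeta^2$ with probability $1/(1+\zeta)$, and $1+\zeta$ otherwise. After the first realization, any $F\ge1$ stops the unbiased type altogether, while any $F<1$ lets the biased type act at $Y=0$. In both cases $U\le(1-\gamma)^2$. As $\zeta\to0$, the limiting welfare loss is at least
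$$(1-\beta)\gamma(1-\gamma)=\frac{\gamma(1-\gamma)}{3-2\gamma}=D.\qquad∎$$
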